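\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\caB}{\mathcal{B}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caF}{\mathcal{F}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\caT}{\mathcal{T}}
\newcommand{\caU}{\mathcal{U}}
\newcommand{\caV}{\mathcal{V}}
\newcommand{\caW}{\mathcal{W}}
\newcommand{\caZ}{\mathcal{Z}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{A Short Convergence Proof for the Augmented Lagrangian Training of
Orthogonal Deep Feedforward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
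Orthogonal deep feedforward networks combine Stiefel constraints on the weights
with nonsmooth activations. Wang and Xu train them by OrthALM, an inexact
augmented Lagrangian method with an alternating inner solver, and prove that all
accumulation points of its iterates are Karush--Kuhn--Tucker (KKT) points. We
give a short, self-contained proof of this theorem, for the same algorithm and
with no added assumption. It rests on one estimate. If the squared norm of the
current multiplier is at most a fixed multiple of the penalty parameter, then the
next iterate and the next multiplier are bounded independently of the penalty
parameter. For large penalties the conclusion implies the hypothesis at the next
step, and feasibility follows by induction. No Lipschitz constant has to be
computed, and no abnormal multipliers appear. The proof also shows that the
entire primal and multiplier sequences are bounded, and it allows a weaker inner
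stopping test.

\medskip\noindent\textbf{Keywords:} Stiefel manifold, Orthogonal deep feedforward
networks, Augmented Lagrangian method, Bounded multipliers

\smallskip\noindent\textbf{MSC Classification:} 90C26, 90C30, 65K05, 68T07
\end{abstract}

\section{Introduction}\label{sec:intro}

One way to regularize a deep feedforward network is to require every weight
matrix, or its transpose, to lie on a Stiefel manifold
\[
\St(p,n):=\{Z\in\bbR^{n\times p}: Z^{\T}Z=I_p\}\qquad(p\le n);
\]
see \cite{huang,li}. The result is called an orthogonal deep feedforward network
(OrthDFN). For samples $(x_i,y_i)\in\bbR^{n_0}\times\bbR^{n_L}$, $i=1,\dots,m$,
training means minimizing
\begin{equation}\label{eq:loss}
\frac1m\sum_{i=1}^m\bigl\|\sigma\bigl(W_L\sigma(\cdots\sigma(W_1x_i+b_1)\cdots)
+b_L\bigr)-y_i\bigr\|^2
\end{equation}
over such weights $W_l\in\bbR^{n_l\times n_{l-1}}$ and over biases
$b_l\in\bbR^{n_l}$. The activation $\sigma(u)=\max\{u,\alpha u\}$ acts entrywise.
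It is the ReLU for $\alpha=0$ and the leaky ReLU for $0<\alpha<1$.

Wang and Xu \cite{wangxu} recently introduced OrthALM, an augmented Lagrangian
method (ALM) for a regularized form of this problem. Their main result
\cite[Theorem~7]{wangxu} is that the iterates of OrthALM can accumulate only at
KKT points. The purpose of this paper is to prove that result more simply.

\subsection{Motivation and Related Work}

OrthALM uses a known feasible point to cap the augmented Lagrangian, and each
increase of its penalty parameter $\beta$ makes $\beta$ dominate a power of the
multiplier $\Lambda$. These devices go back to Lu and Zhang \cite{luzhang} and to
Chen, Guo, Lu, and Ye \cite{chen}. Wang, Zhang, and Chen \cite{wzc} combined them
with block coordinate descent to train recurrent networks, and \cite{wangxu}
follows the same plan.

Most of the work in \cite{wangxu} goes into three steps. First, explicit
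Lipschitz-type constants are computed layer by layer, to turn the inner stopping
test into a stationarity bound (Lemma~3 and Theorem~5 there). Second, feasibility
is proved at the iterations that follow a penalty increase, and is extended to the
others by summing multiplier estimates across the gaps between increases
(Theorem~6). Third, the multipliers are bounded along a convergent subsequence by
normalizing them and contradicting a constraint qualification at the limit
(Lemma~1 and Theorem~7).

Shorter analyses are known for related methods. For safeguarded ALMs, feasibility
is quickly obtained because the multiplier estimates are confined at every
iteration; see Birgin, De Marchi, and Mehlitz \cite[Lemma~3.1]{birgin}. OrthALM has
no such safeguard. Evens et al.\ \cite{evens} and Adeoye, Latafat, and Bemporad
\cite{adeoye} treat unsafeguarded methods with a feasible start, and
\cite{adeoye} shows that $\|\Lambda\|^2/\beta$ grows at most linearly. Their
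penalty rules differ from that of OrthALM, and their main theorems give finite
termination at an approximate KKT point, which does not settle the nature of every
accumulation point. Liu, Deng, Wang, and Wen \cite{liu} bound multipliers and
iterates together by induction, for a linearized ALM with smooth, uniformly regular
constraints and a sufficiently large fixed penalty. Our induction is of the same
kind. We also use two classical ideas: the multipliers of a network obey the
backpropagation recursion \cite{lecun}, and the dual residual of an alternating
method is measured by the penalty parameter times the last step
\cite[Section~3.3]{boyd}.

\subsection{Problem Reformulation}

Let $X$ and $Y$ have columns $x_i$ and $y_i$, and put $V_0=X$. Let $\caT_l$ be the
identity if $n_l\ge n_{l-1}$ and transposition otherwise. As in \cite{wangxu}, the
composition in \eqref{eq:loss} is split by variables
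$U_l,V_l\in\bbR^{n_l\times m}$ and a copy $Z_l$ of $\caT_l(W_l)$. We write
$\caW=(W_1,\dots,W_L)$, define $\caZ,\caB,\caV,\caU$ from $Z_l,b_l,V_l,U_l$ in the
same way, and set $\Theta=(\caW,\caZ,\caB,\caV,\caU)$. The regularized problem is
\begin{equation}\label{eq:prob}
\min_{\Theta\in\caD}\ \caF(\Theta):=\frac1m\|V_L-Y\|^2
+\sum_{l=1}^L\Bigl(\frac{\lambda_1}2\|b_l\|^2+\frac{\lambda_2}2\|U_l\|^2\Bigr)
\quad\text{s.t.}\quad E(\Theta)=0.
\end{equation}
Here $\lambda_1,\lambda_2>0$, the set $\caD$ consists of all $\Theta$ with
$Z_l\in\St(\min\{n_{l-1},n_l\},\max\{n_{l-1},n_l\})$ for every $l$, and $E$ has the
$3L$ blocks
\[
E_{1,l}=W_lV_{l-1}+b_l1_m^{\T}-U_l,\qquad E_{2,l}=V_l-\sigma(U_l),\qquad
E_{3,l}=\caT_l(W_l)-Z_l .
\]

\subsection{Contributions}

We reverse the order of the argument in \cite{wangxu}: the multipliers are bounded
first, and feasibility is a consequence.

\begin{itemize}
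\item \textbf{A Simpler Proof:} The three steps described above are replaced by the
single implication \eqref{eq:key} and an induction. To prove \eqref{eq:key}, we
divide the augmented Lagrangian by $\beta$, use that polynomials are Lipschitz on
bounded sets, and run one backward pass through the layers. No result of
\cite{wangxu} and no convergence theorem for ALMs is assumed.

\item \textbf{A Stronger Conclusion:} We recover the KKT theorem, the convergence
of the constraint residuals to zero, the existence of accumulation points, and the
$\mathcal O(1/\epsilon^2)$ bound for the inner loop. Moreover, the whole primal and
multiplier sequences are bounded. When $\beta\to\infty$, the proof in
\cite{wangxu} bounds them only along subsequences.

\item \textbf{Weaker Requirements:} The constant $L_{\max}$ in the inner stopping
test may be replaced by any number that is at least $\beta^2$, and the exponent
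$\eta_3$ in the penalty rule may equal $1$.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:framework} describes the KKT system and the algorithm.
Section~\ref{sec:conv} analyzes the inner loop and then proves the main result,
Theorem~\ref{th:kkt}. Section~\ref{sec:concl} closes the paper.

\subsection{Notation and Terminology}

For vectors, matrices, and tuples of them, $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm. The vector
$1_m\in\bbR^m$ has all entries equal to one. The map
$\Pi_Z(P)=P-\frac12Z(Z^{\T}P+P^{\T}Z)$ is the orthogonal projection onto the tangent
space of the Stiefel manifold at $Z$. If $Z$ minimizes a smooth function $f$ on the
manifold, then $\Pi_Z(\nabla f(Z))=0$; see \cite{absil}.

We write $\partial$ for the limiting subdifferential \cite{rw}. If
$h:\bbR\to\bbR$ is a polynomial on each of $(-\infty,0]$ and $[0,\infty)$, with
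one-sided derivatives $h'_\pm$, then
\begin{equation}\label{eq:subdiff}
\partial h(u)=\{g: h'_-(u)\le g\le h'_+(u)\}\cup\{h'_-(u),\,h'_+(u)\}.
\end{equation}
Indeed, the first set consists of the regular subgradients at $u$, and the second
of the limits of derivatives at nearby points. For a sum of such functions of
separate variables, $\partial$ is the Cartesian product of the sets
\eqref{eq:subdiff} \cite[Proposition~10.5]{rw}.

\section{KKT Conditions and Algorithm Framework}\label{sec:framework}

\subsection{KKT Conditions of Problem \eqref{eq:prob}}

For a multiplier $\Lambda=(\Lambda_{a,l})$ with the same block sizes as $E$, let
\[
\caL(\Theta,\Lambda)=\caF(\Theta)+\langle\Lambda,E(\Theta)\rangle,\qquad
\caL_\beta(\Theta,\Lambda)=\caL(\Theta,\Lambda)+\frac\beta2\|E(\Theta)\|^2 .
\]
As functions of $\caU$, both are separable sums of the type just discussed. For
$\Theta\in\caD$, the stationarity mapping $\partial_\Theta$ collects the gradients
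in $\caW,\caB,\caV$, the projected gradients $\Pi_{Z_l}\nabla_{Z_l}$, and the
limiting subdifferential in $\caU$. Thus
$\tau\in\partial_\Theta\caL(\Theta,\Lambda)$ means that, for $l=1,\dots,L$,
\begin{subequations}\label{eq:sys}
\begin{align}
\tau^V_l&=\Lambda_{2,l}+
\begin{cases}W_{l+1}^{\T}\Lambda_{1,l+1},&l<L,\\ \frac2m(V_L-Y),&l=L,\end{cases}
\label{eq:sysV}\\
\tau^U_l&=\lambda_2U_l-\Lambda_{1,l}+S_l,\qquad
S_l\in\partial\langle-\Lambda_{2,l},\sigma(\cdot)\rangle(U_l),\label{eq:sysU}\\
\tau^W_l&=\Lambda_{1,l}V_{l-1}^{\T}+\caT_l(\Lambda_{3,l}),\label{eq:sysW}\\
\tau^b_l&=\lambda_1b_l+\Lambda_{1,l}1_m,\qquad
\tau^Z_l=-\Pi_{Z_l}(\Lambda_{3,l}).
\end{align}
\end{subequations}

\begin{definition}[{\cite[Definition~1]{wangxu}}]
A point $\Theta^*\in\caD$ is a KKT point of \eqref{eq:prob} if $E(\Theta^*)=0$ and
$0\in\partial_\Theta\caL(\Theta^*,\Lambda^*)$ for some $\Lambda^*$.
\end{definition}

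We need three facts about $\partial_\Theta$. The first two also occur in
\cite{wangxu}. Our proof of the first uses an identity from the proof of
\cite[Lemma~4.3]{adeoye}; see also \cite[Lemma~A.1]{evens}. The third is an
inhomogeneous form of the backward elimination in \cite[Lemma~1]{wangxu}. It holds
at infeasible points, so it can be used before feasibility is known.

\begin{lemma}\label{le:stat}
The mapping $\partial_\Theta$ has the following properties on $\caD$.
\begin{enumerate}
\item[(i)] $\partial_\Theta\caL_\beta(\bar\Theta,\Lambda)
=\partial_\Theta\caL(\bar\Theta,\Lambda^+)$, where
$\Lambda^+=\Lambda+\beta E(\bar\Theta)$.
\item[(ii)] The set
$G=\{(\Theta,\Lambda,\tau):\Theta\in\caD,\ \tau\in\partial_\Theta\caL(\Theta,\Lambda)\}$
is closed.
\item[(iii)] If $\Theta$ and $\tau$ are bounded on a subset of $G$, then so is
$\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expanding the square gives
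\[
\caL_\beta(\Theta,\Lambda)-\caL(\Theta,\Lambda^+)
=\frac\beta2\|E(\Theta)-E(\bar\Theta)\|^2-\frac\beta2\|E(\bar\Theta)\|^2 .
\]
Since $E$ is locally Lipschitz, the right side has derivative zero at $\bar\Theta$.
The two functions therefore have the same one-sided partial derivatives at
$\bar\Theta$, and by \eqref{eq:subdiff} these determine $\partial_\Theta$.

(ii) By \eqref{eq:subdiff}, the inclusion in \eqref{eq:sysU} says that
corresponding entries $s,t,u$ of $S_l,\Lambda_{2,l},U_l$ satisfy
\begin{equation}\label{eq:graph}
(u\ge0,\ s=-t)\quad\text{or}\quad(u\le0,\ s=-\alpha t)\quad\text{or}\quad
(u=0,\ -\alpha t\le s\le-t).
\end{equation}
This is a closed condition, and $S_l=\tau^U_l-\lambda_2U_l+\Lambda_{1,l}$ is
continuous in $(\Theta,\Lambda,\tau)$. The other equations in \eqref{eq:sys} are
polynomial, and $\caD$ is closed.

(iii) By \eqref{eq:graph}, $\|S_l\|\le\|\Lambda_{2,l}\|$. Take $l=L,L-1,\dots,1$ in
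turn. Equation \eqref{eq:sysV} bounds $\Lambda_{2,l}$, then \eqref{eq:sysU} bounds
$\Lambda_{1,l}$, and then \eqref{eq:sysW} bounds $\Lambda_{3,l}$.
\end{proof}

\subsection{OrthALM for Problem \eqref{eq:prob}}

OrthALM consists of an outer loop, Algorithm~\ref{alg:outer}, and an inner loop,
Algorithm~\ref{alg:inner}. We state both in a slightly more general form than
\cite{wangxu} does.

\begin{algorithm}[ht]
\caption{The Augmented Lagrangian Method}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $\Theta^0\in\caD$ with $E(\Theta^0)=0$; $\Lambda^0$;
$\hat c\ge\caF(\Theta^0)$; $\beta^0,\epsilon^0,\mu_1,\mu_2>0$;
$\eta_1,\eta_2,\eta_4\in(0,1)$; $\eta_3\ge1$; $R^0=0$.
\FOR{$k=1,2,\dots$}
\STATE compute $\Theta^k$ by Algorithm~\ref{alg:inner} with
$(\Lambda,\beta,\epsilon)=(\Lambda^{k-1},\beta^{k-1},\epsilon^{k-1})$;
\STATE set $\Lambda^k=\Lambda^{k-1}+\beta^{k-1}E(\Theta^k)$,
$\ \epsilon^k=\eta_4\epsilon^{k-1}$, and $R^k=\max_{a,l}\|E_{a,l}(\Theta^k)\|$;
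\STATE if $R^k\le\eta_1R^{k-1}$, keep $\beta^k=\beta^{k-1}$; otherwise increase the
penalty to
\[
\beta^k=\max\Bigl\{\beta^{k-1}/\eta_2,\ \max_{a,l}\|\Lambda^k_{a,l}\|^{1+\eta_3}\Bigr\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The Alternating Minimization Method at Outer Iteration $k$}
\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $\Lambda$, $\beta$, $\epsilon$, and a number $\Gamma\ge\beta^2$, which may
depend on $k$.
\STATE set $\Theta^{(0)}=\Theta^{k-1}$ if
$\caL_\beta(\Theta^{k-1},\Lambda)\le\hat c$, and $\Theta^{(0)}=\Theta^0$ otherwise;
\FOR{$j=1,2,\dots$}
\STATE obtain $\Theta^{(j)}$ from $\Theta^{(j-1)}$ by minimizing
$\caL_\beta(\cdot,\Lambda)$ on $\caD$ over the blocks $\caW,\caZ,\caB,\caV,\caU$ in
this order, adding $\frac{\mu_1}2\|\caZ-\caZ^{(j-1)}\|^2$ in the $\caZ$ step and
$\frac{\mu_2}2\|\caU-\caU^{(j-1)}\|^2$ in the $\caU$ step;
\STATE set $d_j=\|(\caZ,\caB,\caV,\caU)^{(j)}-(\caZ,\caB,\caV,\caU)^{(j-1)}\|$;
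\STATE if $d_j^2\le\epsilon^2/\Gamma$, return $\Theta^{(j)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method of \cite{wangxu} is the case $\eta_3>1$, $\Gamma=L_{\max}^{k-1}$. By its
definition \cite[(14) and (35)]{wangxu}, $L_{\max}^{k-1}$ does not involve
$\epsilon$ and is a maximum of sums of nonnegative numbers, one of which is
$L_{3,L}^{k-1}=\beta^2$. So $L_{\max}^{k-1}\ge\beta^2$, as required. In
\cite{wangxu} each block is updated layer by layer. This is the same as minimizing
over the whole block, because no term of $\caL_\beta$ contains two members of one
block. Any minimizer may be selected when there are several.

\section{Convergence Analysis}\label{sec:conv}

Constants in this section may depend on the problem data and on the inputs of
Algorithm~\ref{alg:outer}.

\subsection{Well-definedness of Step 2 of Algorithm~\ref{alg:outer}}

Fix $k$ and write
$(\Lambda,\beta,\epsilon)=(\Lambda^{k-1},\beta^{k-1},\epsilon^{k-1})$, so that
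$\beta\ge\beta^0$. We call a point \emph{visited} if it is $\Theta^{(0)}$ or the
result of a block update. The first lemma is the standard descent count, also used
in \cite{wzc,wangxu}.

\begin{lemma}\label{le:descent}
Every visited point satisfies $\caL_\beta(\Theta,\Lambda)\le\hat c$.
Algorithm~\ref{alg:inner} stops within
$\max\{1,\lceil2\Gamma\delta/(\rho\epsilon^2)\rceil\}$ sweeps, where
$\rho=\min\{\beta,\mu_1,\mu_2\}$ and
$\delta=\caL_\beta(\Theta^{(0)},\Lambda)+\|\Lambda\|^2/(2\beta)$.
\end{lemma}

\begin{proof}
In each of $\caW,\caB,\caV$, the map $E$ is affine and $\caL_\beta$ is a convex
quadratic. Its Hessian is at least $\beta I$, owing to the penalties on $E_{3,l}$,
$E_{1,l}$, and $E_{2,l}$, respectively. Each of these updates thus lowers
$\caL_\beta$ by at least $\beta/2$ times the squared step. The $\caZ$ and $\caU$
subproblems have minimizers, by compactness and coercivity, respectively.
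Comparison with the old block gives a decrease of at least $\mu_1/2$ or $\mu_2/2$
times the squared step. Hence no update increases $\caL_\beta$, and the first claim
follows from the choice of $\Theta^{(0)}$, since
$\caL_\beta(\Theta^0,\Lambda)=\caF(\Theta^0)\le\hat c$.

Sweep $j$ lowers $\caL_\beta$ by at least $\rho d_j^2/2$, and
$\caL_\beta\ge-\|\Lambda\|^2/(2\beta)$. So $\sum_jd_j^2\le2\delta/\rho$. If the first
$J\ge1$ sweeps all fail the stopping test, then $J\epsilon^2/\Gamma<2\delta/\rho$,
which proves the second claim.
\end{proof}

The next lemma takes the place of the explicit constants of \cite{wangxu}. What
matters is that $\kappa$ does not grow with $\beta$.

\begin{lemma}\label{le:scaled}
For every $M\ge0$ there is a constant $\kappa\ge1$, independent of $k$ and $j$, with
the following property. If $\|\Lambda\|^2\le M\beta$, then every sweep $j\ge1$
satisfies
\[
\|\Theta^{(j)}\|\le\kappa,\qquad
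\dist\bigl(0,\partial_\Theta\caL_\beta(\Theta^{(j)},\Lambda)\bigr)\le\kappa\beta d_j .
\]
\end{lemma}

\begin{proof}
Since $\langle\Lambda,E\rangle\ge-\|\Lambda\|^2/\beta-\beta\|E\|^2/4$, every
$\Theta\in\caD$ with $\caL_\beta(\Theta,\Lambda)\le\hat c$ lies in
\[
\Omega_M:=\Bigl\{\Theta\in\caD:\ \caF(\Theta)+\frac{\beta^0}4\|E(\Theta)\|^2
\le\hat c+M\Bigr\}.
\]
By Lemma~\ref{le:descent}, this includes all visited points. The set $\Omega_M$ is
bounded: $\caF$ bounds $b_l$ and $U_l$, the Stiefel constraint bounds $Z_l$, and
$V_l=\sigma(U_l)+E_{2,l}$, $\caT_l(W_l)=Z_l+E_{3,l}$.

The scaled function
\[
\frac1\beta\caL_\beta=\frac1\beta\caF+\Bigl\langle\frac\Lambda\beta,E\Bigr\rangle
+\frac12\|E\|^2
\]
is a fixed polynomial in $(\Theta,\sigma(\caU),\Lambda/\beta,1/\beta)$, and so are
its gradients in $\caW,\caB,\caV$. Here $\sigma$ is $1$-Lipschitz,
$\|\Lambda/\beta\|^2\le M/\beta^0$, and $0<1/\beta\le1/\beta^0$. Polynomials are
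Lipschitz on bounded sets. Hence the gradients of $\caL_\beta(\cdot,\Lambda)$ in
$\caW,\caB,\caV$ are $\kappa_0\beta$-Lipschitz on $\Omega_M$, for a constant
$\kappa_0=\kappa_0(M)$. Each of them vanishes at the point visited just after its
block is updated in sweep $j$. That point is within $d_j$ of $\Theta^{(j)}$, because
$\caW$ is updated first. So each of the three gradients has norm at most
$\kappa_0\beta d_j$ at $\Theta^{(j)}$.

The gradient in $\caZ$ depends only on $\caW$ and $\caZ$, and $\caU$ is updated
last. The optimality conditions of the two proximal steps therefore hold at
$\Theta^{(j)}$ itself:
\begin{align*}
\Pi_{Z_l^{(j)}}\bigl(\nabla_{Z_l}\caL_\beta(\Theta^{(j)},\Lambda)\bigr)
&=\mu_1\Pi_{Z_l^{(j)}}\bigl(Z_l^{(j-1)}-Z_l^{(j)}\bigr),\\
\partial_{\caU}\caL_\beta(\Theta^{(j)},\Lambda)
&\ni\mu_2\bigl(\caU^{(j-1)}-\caU^{(j)}\bigr).
\end{align*}
Adding the five blocks, the distance in question is at most
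$(3\kappa_0\beta+\mu_1+\mu_2)d_j$. It suffices to take $\kappa\ge1$ no smaller than
$3\kappa_0+(\mu_1+\mu_2)/\beta^0$ and $\sup_{\Omega_M}\|\Theta\|$.
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg:outer}}

The lemmas combine into one statement about an outer iteration. For every $M\ge0$
there is a constant $C_M$ such that, for all $k\ge1$,
\begin{equation}\label{eq:key}
\|\Lambda^{k-1}\|^2\le M\beta^{k-1}\quad\Longrightarrow\quad
\begin{cases}
\|\Theta^k\|\le C_M,\\
\dist\bigl(0,\partial_\Theta\caL(\Theta^k,\Lambda^k)\bigr)\le C_M\,\epsilon^{k-1},\\
\|\Lambda^k\|\le C_M .
\end{cases}
\end{equation}
Indeed, $\Gamma\ge\beta^2$ gives $\beta d_j\le\epsilon$ in the last sweep, so the
first two bounds follow from Lemma~\ref{le:scaled} and Lemma~\ref{le:stat}(i). Since
$\epsilon^{k-1}\le\epsilon^0$, Lemma~\ref{le:stat}(iii) then gives the third, after
enlarging $C_M$.

\begin{theorem}\label{th:feas}
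The multipliers $\Lambda^k$ of Algorithm~\ref{alg:outer} are bounded, and
$E(\Theta^k)\to0$.
\end{theorem}

\begin{proof}
If the penalty is increased only finitely often, then $\beta^k$ is eventually
constant and $R^k$ eventually decays geometrically. So $E(\Theta^k)\to0$, and
$\Lambda^k=\Lambda^0+\sum_{i=1}^k\beta^{i-1}E(\Theta^i)$ converges.

Otherwise the nondecreasing sequence $\beta^k$ tends to infinity. Put $M=3L$, and
choose an iteration $p$ at which the penalty is increased and
$\beta^p\ge\max\{1,C_M^2\}$. Since $\eta_3\ge1$, each of the $3L$ blocks satisfies
$\|\Lambda^p_{a,l}\|^2\le(\beta^p)^{2/(1+\eta_3)}\le\beta^p$. Thus
$\|\Lambda^p\|^2\le M\beta^p$. For $k>p$, \eqref{eq:key} gives
\[
\|\Lambda^{k-1}\|^2\le M\beta^{k-1}\quad\Longrightarrow\quad
\|\Lambda^k\|^2\le C_M^2\le M\beta^k .
\]
By induction, $\|\Lambda^k\|\le C_M$ for all $k>p$. Consequently
$E(\Theta^k)=(\Lambda^k-\Lambda^{k-1})/\beta^{k-1}\to0$.
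\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:kkt}
The sequence $\{(\Theta^k,\Lambda^k)\}$ of Algorithm~\ref{alg:outer} is bounded. In
particular, $\{\Theta^k\}$ has accumulation points, and each of them is a KKT point
of problem~\eqref{eq:prob}.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:feas}, $M:=\sup_{k\ge0}\|\Lambda^k\|^2/\beta^0$ is finite. With
this $M$, \eqref{eq:key} applies at every $k$. So $\{\Theta^k\}$ is bounded, and
there are $\tau^k\in\partial_\Theta\caL(\Theta^k,\Lambda^k)$ with $\tau^k\to0$. Let
$\Theta^*$ be an accumulation point of $\{\Theta^k\}$. Along a subsequence,
$(\Theta^k,\Lambda^k,\tau^k)\to(\Theta^*,\Lambda^*,0)$ for some $\Lambda^*$.
Lemma~\ref{le:stat}(ii) gives $\Theta^*\in\caD$ and
$0\in\partial_\Theta\caL(\Theta^*,\Lambda^*)$. Finally, $E(\Theta^*)=0$ by
Theorem~\ref{th:feas} and continuity.
\end{proof}

\begin{remark}
In \cite{wangxu}, the two loops are linked by the conditions
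\begin{equation}\label{eq:inexact}
\Theta^k\in\caD,\qquad\caL_{\beta^{k-1}}(\Theta^k,\Lambda^{k-1})\le\hat c,\qquad
\dist\bigl(0,\partial_\Theta\caL_{\beta^{k-1}}(\Theta^k,\Lambda^{k-1})\bigr)
\le\epsilon^{k-1}.
\end{equation}
Theorems~\ref{th:feas} and~\ref{th:kkt} also hold for any inner solver that delivers
\eqref{eq:inexact}. Indeed, if $\|\Lambda^{k-1}\|^2\le M\beta^{k-1}$, then
$\Theta^k\in\Omega_M$, and Lemma~\ref{le:stat} yields \eqref{eq:key} as before. For
fixed $k$, Lemmas~\ref{le:descent} and~\ref{le:scaled}, with
$M=\|\Lambda\|^2/\beta$ and $\Gamma=\kappa^2\beta^2$, show that
Algorithm~\ref{alg:inner} delivers \eqref{eq:inexact} in $\mathcal O(1/\epsilon^2)$
sweeps. Wang and Xu verify \eqref{eq:inexact} for their explicit value
$\Gamma=L_{\max}^{k-1}$. We neither use nor reprove that intermediate estimate,
because Theorem~\ref{th:kkt} covers their choice of $\Gamma$ directly.
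\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence of OrthALM comes from the fact that the inequality
$\|\Lambda\|^2\le3L\beta$ is established by a penalty increase and, for large
$\beta$, is preserved by every later iteration. This gives the KKT theorem of Wang
and Xu together with the boundedness of all iterates and multipliers. It also shows
that the inner loop may stop as soon as $\beta d_j\le\epsilon$. We have not tested
this rule numerically. Convergence of the full sequence, and of the single-sweep
variant OrthADMM of \cite{wangxu}, is not addressed here.

\end{document}
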